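# The Extended Semidefinite Linear Complementarity Problem: An Elementary Approach to Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shibata, Yamashita and Fukushima proved that, for a feasible extended semidefinite linear complementarity problem (XSDLCP) satisfying a copositivity condition, every stationary point of a Fischer-Burmeister merit function is a solution. We give a short proof from the spectral theorem. It includes the differentiability of the merit function, which is obtained without differentiating a matrix square root. We also prove their companion theorem for the implicit Lagrangian under strict copositivity. Finally, we deduce their existence theorem for uniform P-functions from the intermediate value theorem, with continuity replacing their differentiability and growth assumptions.

**Key words.** extended semidefinite linear complementarity problem, Fischer-Burmeister function, implicit Lagrangian, stationary point, existence of solutions

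## 1. Introduction

A linear complementarity problem asks for two nonnegative, mutually orthogonal vectors that are tied by an affine equation. Mangasarian and Pang [4] allowed a polyhedral constraint in place of the equation. Shibata, Yamashita and Fukushima [6] then passed from vectors to matrices.

To state their problem, let $\mathcal S^m$ be the space of real symmetric $m\times m$ matrices, with $\langle x,y\rangle=\mathrm{tr}[xy]$, and let $\mathcal K^m$ be its positive semidefinite cone. Call $(x,y)$ *complementary* if $x,y\in\mathcal K^m$ and $\langle x,y\rangle=0$. The data are linear mappings $M,N:\mathcal S^m\to\mathcal S^n$ and $A:\mathcal S^n\to\mathcal S^k$, and a matrix $b\in\mathcal S^k$. With $C=\{u\in\mathcal S^n\mid Au-b\in\mathcal K^k\}$, the problem reads

$$[\text{XSDLCP}]\qquad \text{find a complementary pair }(x,y)\text{ such that }Mx-Ny\in C.$$

It is *feasible* if $Mx_0-Ny_0\in C$ for some $x_0,y_0\in\mathcal K^m$.

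Building on the work of Solodov [8] for vectors and of Tseng [10] for semidefinite complementarity, the paper [6] introduces the merit functions

$$f_i(x,y)=\tfrac12\|[b-A(Mx-Ny)]_+\|^2+\psi_i(x,y)\qquad(i=1,2).$$

Here $[\cdot]_+$ is the projection onto the positive semidefinite cone, $\psi_1$ is the squared Fischer-Burmeister function

$$\psi_1(x,y)=\tfrac12\|(x^2+y^2)^{1/2}-x-y\|^2,$$

and $\psi_2$ is the implicit Lagrangian with parameter $\alpha>1$,

$$\psi_2(x,y)=\max_{\xi,\zeta\in\mathcal K^m}\Big\{\langle y,x-\zeta\rangle-\langle\xi,x\rangle-\frac1{2\alpha}\big(\|y-\xi\|^2+\|x-\zeta\|^2\big)\Big\}.$$

The main theorem on XSDLCP [6, Theorem 3.2] says that stationary points of $f_1$ solve a feasible problem whenever $MN^*$ is copositive on the dual of the recession cone of $C$.

Most of the work behind that theorem lies in properties of $\psi_1$ quoted from [10]. The hardest is differentiability where $x^2+y^2$ is singular. Tseng obtains it from a block perturbation analysis of the square root along the range and null space of that matrix. Later work established finer regularity: strong semismoothness of the Fischer-Burmeister function [9], and Lipschitz continuity of $\nabla\psi_1$ for matrices [7] and for Euclidean Jordan algebras [3].

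Our simplification is to remove the block analysis. Only one linear functional of the increment of the square root enters the derivative of $\psi_1$, and it can be read off from the equation $c^2=x^2+y^2$. A crude Lipschitz bound controls the remainder. Singular and nonsingular points are thus covered by the same calculation. We also avoid the convexity lemmas and the theorem on differentiating minimum functions that [6] uses for the penalty term.

Several ingredients are known, and we reprove each of them.

- The gradient formulas, the sign of $\langle\nabla_x\psi_i,\nabla_y\psi_i\rangle$, and the algebra in Lemmas 2.1(a) and 2.2(b) come from Tseng [10].
- The Lipschitz bound is a weak form of an inequality of Araki and Yamagami [1]; see also [3, 9]. We prove it by the standard device of using two eigenbases.
- Lemma 2.3 goes back to Moreau [5].
- Taking the inner product of the two stationarity equations follows [6, 8].

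Section 2 proves the required properties of the merit functions, and Section 3 proves the two stationary point theorems. The main theorem uses only Lemmas 2.1–2.3. Section 4, which is independent of these, treats the existence theorem [6, Theorem 4.1].

We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm of a vector, and $^*$ for the adjoint. For $z\in\mathcal S^m$, the mapping $L_z[h]=zh+hz$ is self-adjoint on $\mathcal S^m$. We use the elementary facts that $z=[z]_+-[-z]_+$, that these two parts are orthogonal, and that positive semidefinite matrices have nonnegative inner products.

## 2. Basic results

For $x,y\in\mathcal S^m$, put

$$c=(x^2+y^2)^{1/2},\qquad \phi=c-x-y,\qquad P=c-x,\qquad Q=c-y.$$

Since $|xu|^2+|yu|^2=|cu|^2$, we have

$$|xu|\le|cu|\quad\text{and}\quad|yu|\le|cu|\qquad\text{for all }u\in\Re^m.\tag{2.1}$$

**Lemma 2.1**

**(a)** *$P,Q\in\mathcal K^m$ and $PQ+QP=\phi^2$.*

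**(b)** *There is a $g\in\mathcal S^m$ with $L_c[g]=\phi$.*

**(c)** *If $(x,y)$ is changed to $(x+r,y+s)$, the resulting increment $d$ of $c$ satisfies $\|d\|\le m(\|r\|+\|s\|)$.*

**Proof.** (a) Suppose that $Pu=-\lambda u$ with $\lambda>0$ and $u\neq0$. Then $xu=cu+\lambda u$. Since $u^Tcu\ge0$, this gives $|xu|>|cu|$, contrary to (2.1). The same argument applies to $Q$. Expanding the products gives $PQ+QP-\phi^2=c^2-x^2-y^2=0$.

(b) In an orthonormal eigenbasis of $c$, with eigenvalues $\lambda_i\ge0$, the equation reads $(\lambda_i+\lambda_j)g_{ij}=\phi_{ij}$. If $\lambda_i+\lambda_j=0$, then $\phi_{ij}=0$ by (2.1), and we take $g_{ij}=0$. Otherwise we divide.

(c) With $x'=x+r$, $y'=y+s$ and $c'=c+d$, we have

$$c'd+dc=c'^2-c^2=x'r+rx+y's+sy.$$

Let $u,w$ be unit vectors with $c'u=\lambda u$ and $cw=\nu w$. Multiply by $u^T$ on the left and $w$ on the right, and apply (2.1) at both points. This gives

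$$(\lambda+\nu)\,|u^Tdw|\le(\lambda+\nu)(\|r\|+\|s\|).$$

If $\lambda=\nu=0$, then $u^Tdw=u^Tc'w-u^Tcw=0$. Hence $|u^Tdw|\le\|r\|+\|s\|$ in all cases. Now square and sum over orthonormal eigenbases of $c'$ and $c$. □

**Lemma 2.2**

**(a)** *$\psi_1$ is differentiable everywhere. With $g$ as in Lemma 2.1(b),*

$$\nabla_x\psi_1(x,y)=-L_P[g],\qquad\nabla_y\psi_1(x,y)=-L_Q[g].$$

**(b)** *If $\langle\nabla_x\psi_1(x,y),\nabla_y\psi_1(x,y)\rangle\le0$, then $(x,y)$ is complementary and $\nabla\psi_1(x,y)=0$.*

**Proof.** (a) Let $r,s,d$ be as in Lemma 2.1(c), and put $\delta=\|r\|+\|s\|$, so that $d=O(\delta)$. Expanding $(c+d)^2=(x+r)^2+(y+s)^2$ gives

$$L_c[d-r-s]=-L_P[r]-L_Q[s]+(r^2+s^2-d^2).$$

Since $\phi=L_c[g]$, it follows that

$$\begin{aligned}
\psi_1(x+r,y+s)-\psi_1(x,y)&=\langle\phi,d-r-s\rangle+\tfrac12\|d-r-s\|^2\\
&=\langle g,L_c[d-r-s]\rangle+O(\delta^2)\\
&=-\langle L_P[g],r\rangle-\langle L_Q[g],s\rangle+O(\delta^2).
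\end{aligned}$$

(b) By Lemma 2.1(a), and because $gQg\in\mathcal K^m$,

$$0\ge\langle L_P[g],L_Q[g]\rangle=2\langle P,gQg\rangle+\mathrm{tr}[g(PQ+QP)g]\ge\|\phi g\|^2.$$

Thus $\phi g=0$, and $\|\phi\|^2=\langle\phi,L_c[g]\rangle=2\,\mathrm{tr}[\phi gc]=0$. Consequently $x=Q$ and $y=P$ lie in $\mathcal K^m$, and $2\langle x,y\rangle=\mathrm{tr}[\phi^2]=0$. The nonnegative function $\psi_1$ vanishes at $(x,y)$, so its gradient vanishes there too. □

The next lemma serves both for the penalty term and for the implicit Lagrangian. It holds for matrices of any order, and we omit the order from the notation.

**Lemma 2.3** *The function $\theta(z)=\frac12\|[z]_+\|^2$ is differentiable, with $\nabla\theta(z)=[z]_+$. Moreover,*

$$\theta(z)=\max_{w\in\mathcal K}\{\langle w,z\rangle-\tfrac12\|w\|^2\}.$$

**Proof.** For $w,w'\in\mathcal K$,

$$\langle w,z\rangle-\tfrac12\|w\|^2\le\langle w,z+w'\rangle-\tfrac12\|w\|^2\le\tfrac12\|z+w'\|^2.$$

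Both ends equal $\theta(z)$ when $w=[z]_+$ and $w'=[-z]_+$. Hence $\theta$ is the maximum of the left side and the minimum of the right side. Using the same $w,w'$ at the point $z+h$ gives

$$0\le\theta(z+h)-\theta(z)-\langle[z]_+,h\rangle\le\tfrac12\|h\|^2.\qquad\square$$

**Lemma 2.4** *The function $\psi_2$ is differentiable, and $\langle\nabla_x\psi_2,\nabla_y\psi_2\rangle\ge0$ everywhere. If $\nabla\psi_2(x,y)=0$, then $(x,y)$ is complementary.*

**Proof.** Put $r=x-\alpha y$ and $s=y-\alpha x$. Maximizing separately over $\zeta$ and $\xi$ by Lemma 2.3, we get

$$\alpha\psi_2(x,y)=\alpha\langle x,y\rangle-\tfrac12\|x\|^2-\tfrac12\|y\|^2+\theta(r)+\theta(s).$$

Therefore $\psi_2$ is differentiable, with

$$\alpha\nabla_x\psi_2=[-r]_+-\alpha[s]_+,\qquad\alpha\nabla_y\psi_2=[-s]_+-\alpha[r]_+.$$

The inner product of these two matrices is $\langle[-r]_+,[-s]_+\rangle+\alpha^2\langle[r]_+,[s]_+\rangle\ge0$.

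If both vanish, then $r=[r]_+-\alpha[s]_+$ and $s=[s]_+-\alpha[r]_+$. The mapping $(x,y)\mapsto(x-\alpha y,y-\alpha x)$ is injective because $\alpha>1$. Hence $x=[r]_+$ and $y=[s]_+=[-r]_+/\alpha$, and this pair is complementary. □

## 3. Merit functions for XSDLCP

The mapping $MN^*$ is *copositive* on a cone if $\langle v,MN^*v\rangle\ge0$ for every $v$ in the cone. It is *strictly copositive* there if the inequality is strict for $v\ne0$.

The recession cone of $C$ is $0^+C=\{u\mid Au\in\mathcal K^k\}$. Its dual cone $(0^+C)^*$ contains $A^*w$ for every $w\in\mathcal K^k$, since $\langle A^*w,u\rangle=\langle w,Au\rangle\ge0$ for $u\in0^+C$. We use the copositivity assumptions only at such points $A^*w$.

We begin with the main theorem, [6, Theorem 3.2].

**Theorem 3.1** *Suppose that XSDLCP is feasible and that $MN^*$ is copositive on $(0^+C)^*$. Then $f_1$ is differentiable, and each of its stationary points solves XSDLCP.*

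**Proof.** Differentiability follows from Lemmas 2.2(a) and 2.3. At a stationary point $(x,y)$, put

$$z=b-A(Mx-Ny),\qquad w=[z]_+,\qquad v=A^*w\in(0^+C)^*.$$

Stationarity means that

$$\nabla_x\psi_1(x,y)=M^*v,\qquad\nabla_y\psi_1(x,y)=-N^*v.\tag{3.1}$$

The inner product of these gradients is $-\langle v,MN^*v\rangle\le0$. By Lemma 2.2(b), the pair $(x,y)$ is complementary and $M^*v=N^*v=0$.

Take a feasible pair $(x_0,y_0)$, so that $z_0=b-A(Mx_0-Ny_0)\in-\mathcal K^k$. Since $M^*v=N^*v=0$,

$$\|w\|^2=\langle w,z\rangle=\langle w,b\rangle=\langle w,z_0\rangle\le0.\tag{3.2}$$

Thus $[z]_+=0$, which says that $Mx-Ny\in C$. □

The same two steps give [6, Theorem 3.3].

**Theorem 3.2** *Suppose that XSDLCP is feasible and that $MN^*$ is strictly copositive on $(0^+C)^*$. Then $f_2$ is differentiable, and each of its stationary points solves XSDLCP.*

**Proof.** By Lemmas 2.3 and 2.4, $f_2$ is differentiable, and a stationary point satisfies (3.1) with $\psi_2$ in place of $\psi_1$. Lemma 2.4 gives $\langle v,MN^*v\rangle\le0$, so $v=0$. Hence $\nabla\psi_2(x,y)=0$, and $(x,y)$ is complementary by the same lemma. Finally, (3.2) gives $Mx-Ny\in C$. □

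## 4. Existence results for SDNCP

Given $F:\mathcal S^m\to\mathcal S^m$, the semidefinite nonlinear complementarity problem is

$$[\text{SDNCP}]\qquad\text{find }x\in\mathcal S^m\text{ such that }(x,F(x))\text{ is complementary.}$$

The following notion is that of [6, Definition 4.2].

**Definition 4.1** *$F$ is a uniform P-function if there is a $\mu>0$ such that, for all $x,y\in\mathcal S^m$ and all nonsingular $T\in\Re^{m\times m}$,*

$$\max_i\,[T(x-y)(F(x)-F(y))T^T]_{ii}\ge\mu\|T(x-y)\|^2.\tag{4.1}$$

In [6, Theorem 4.1], SDNCP is shown to be solvable when such an $F$ is differentiable and satisfies a subquadratic growth condition. That proof combines coercivity of a further merit function with a quoted stationary point theorem. We instead split the problem into $m$ scalar problems.

**Lemma 4.1** *Let $F$ be a continuous uniform P-function, and let $x,y\in\mathcal S^m$ and $u\in\Re^m$. Then*

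$$u^T(x-y)(F(x)-F(y))u\ge\mu|(x-y)u|^2.\tag{4.2}$$

*Moreover, $xu=yu$ implies $F(x)u=F(y)u$.*

**Proof.** Both sides of (4.1) are continuous in $T$, so (4.1) also holds for singular $T$. Taking every row of $T$ equal to $u^T$ gives (4.2), even with $m\mu$ in place of $\mu$.

Now let $xu=yu$ and $e=F(x)-F(y)$. For $t>0$, inequality (4.2) for the pair $(x-te,y)$ gives

$$(eu)^T\big(F(x-te)-F(y)\big)u\le0.$$

Letting $t\downarrow0$ yields $|eu|^2\le0$. □

**Theorem 4.1** *If $F$ is a continuous uniform P-function, then SDNCP has a solution.*

**Proof.** Let $u_1,\dots,u_m$ be an orthonormal eigenbasis of $F(0)$, and put $E_i=u_iu_i^T$. By Lemma 4.1, $F(tE_i)u_j=F(0)u_j$ for $j\ne i$. Thus every $u_j$ with $j\neq i$ is an eigenvector of the symmetric matrix $F(tE_i)$, and hence so is $u_i$. Write $F(tE_i)u_i=\gamma_i(t)u_i$.

The function $\gamma_i$ is continuous, and (4.2) gives $\gamma_i(t)\ge\gamma_i(0)+\mu t$ for $t>0$. If $\gamma_i(0)\ge0$, set $t_i=0$. Otherwise, the intermediate value theorem gives $t_i>0$ with $\gamma_i(t_i)=0$.

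Let $x=\sum_it_iE_i\in\mathcal K^m$. Since $xu_i=t_iE_iu_i$, Lemma 4.1 gives $F(x)u_i=\gamma_i(t_i)u_i$ for every $i$. Therefore $F(x)\in\mathcal K^m$ and $\langle x,F(x)\rangle=\sum_it_i\gamma_i(t_i)=0$. □

**Remark 4.1** The splitting shows how restrictive it is to require (4.1) for every nonsingular $T$. We make no claim about other P-properties, such as those of Gowda and Song [2].

## 5. Concluding remark

The two stationary point theorems of [6] have been proved under their original assumptions, together with every property of the merit functions that they require. For the Fischer-Burmeister function, a single solution of $cg+gc=\phi$ yields both the derivative and the sign condition on the partial gradients, whatever the rank of $c$. The existence theorem of [6] needs no merit function, and it holds for every continuous uniform P-function in the sense of Definition 4.1.
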